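# A Tangent Law for Manifold Regularized GANs: Sharp Limits on Stabilization by Low-Rank Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularization is the usual remedy for oscillation in the training of generative adversarial networks (GANs), but little is known about how quickly it can remove the oscillation. MR-GAN penalizes only the generator, through a low-dimensional embedding, and is claimed to make even the Wasserstein GAN locally exponentially stable. We determine the best exponent that such a penalty can produce. Suppose that each player has $p$ parameters, their coupling has norm $L$, and the curvature is positive in only $r$ directions. Then, at every regularization strength, the exponent is at most $L\tan(\pi r/4p)$. We construct MR-GANs that attain this value for all $1\le r\le p$. We also obtain sharp laws in terms of the condition number, the limiting spectrum and the spectral gaps of the coupling. Finally, we show that with independently drawn batches the same penalty can make training exponentially unstable.

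## 1. Introduction

Near an equilibrium, the two players of a Wasserstein GAN can behave like undamped oscillators. A regularizer acts as friction. Li et al. [1] proposed a *manifold regularizer*, which compares real and generated points along the edges of an affinity graph after embedding both in a space of small dimension. Their Theorem 4 asserts local exponential stability, and they emphasize that this includes the Wasserstein loss. It gives no value for the exponent.

This paper asks how large the exponent can be made. The designer may choose the embedding, the graph and the regularization weight, so there is no bound on the *size* of the friction. The embedding dimension does bound its *rank*. All other directions must be damped indirectly, through the interaction between the players. We show that this imposes a speed limit, and we compute it exactly.

### 1.1 Related Work

Nagarajan and Kolter [2] and Mescheder et al. [3] established local stability of regularized GANs by linearization. Becker et al. [4] computed local rates for kernel discriminators. The closest work on games is by Wang and Chizat [5]. They proved that nonzero positive semidefinite curvature, even of rank one, generically suffices for convergence. They also expanded the exponent for weak curvature, where it grows linearly with the regularization weight. Our results hold at every weight and identify the ceiling on that growth.

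The same matrices occur in the theory of damped vibrations. Freitas and Lancaster [6] studied the optimal exponent without a rank constraint, where it is bounded by the geometric mean of the undamped frequencies. Veselić [7] solved the inverse eigenvalue problem for damping of rank one. Our Lemma 4 is his result, and the case $r=1$ of the tangent law follows readily from it. Guillin and Monmarché [8] optimized hypoelliptic diffusions with an unconstrained skew-symmetric part. Trélat and Zuazua [9] studied low-rank actuators under a controllability criterion. To our knowledge, the optimal exponent at general rank and the refinements in Theorems 3–5 are new.

Several of our tools are borrowed. Lemma 1 is a standard identity for the phases of a matrix [10]. The extremal matrices are triangular models in the sense of Livšic [11]. The way we fill one damping direction and spill into the next is modeled on the "spectral tetris" construction of tight frames [12]. Theorem 3 uses the classical band-pass substitution from filter design.

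### 1.2 Contribution

- We prove the bound $L\tan(\pi r/4p)$, with no assumption on the size of the curvature, and attain it for every $1\le r\le p$.
- We find the exact optimum when the singular values of the coupling lie in a given interval, for even $p$ and $r\le p/2$. A narrow interval makes stabilization harder.
- For $r=o(p)$, we find the sharp constant for every limiting distribution of singular values.
- We give a guarantee for a prescribed coupling in terms of its spectral gaps. It loses a logarithm, and both the logarithm and its constant are optimal.
- We show that the stability claim of [1] fails for the expected objective with independent batches.

## 2. Preliminaries

### 2.1 Training Dynamics of GANs

Let $F(u,v)$ be a smooth objective, with generator parameters $u\in\mathbb R^p$ and discriminator parameters $v\in\mathbb R^q$. Training follows $\dot u=-\nabla_uF$, $\dot v=\nabla_vF$. At a stationary point the Jacobian is $-M$, where
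$$
M=\begin{pmatrix}H&B^T\\-B&H'\end{pmatrix},\qquad H=\nabla^2_{uu}F,\quad H'=-\nabla^2_{vv}F,\quad B=\nabla^2_{vu}F .
$$
Write $M=S+A$, with $S=\operatorname{diag}(H,H')$ symmetric and $A$ skew-symmetric. We call $B$ the *coupling*. In operator norm, $\|A\|=\|B\|$. A penalty on the generator does not change $B$, so $\|B\|$ sets the time scale against which we measure its effect.

Let $z_j=\gamma_j+i\eta_j$ be the eigenvalues of $M$, with multiplicity. The *exponent* is
$$\gamma=\min_j\gamma_j .$$
The stationary point is locally exponentially stable exactly when $\gamma>0$. In that case, $\gamma$ is the supremum of the exponential rates valid uniformly over nearby starting points [13].

### 2.2 Damped Oscillators

When $q=p$ and $H'=0$, put $K=B^TB$. Then
$$
\chi(s):=\prod_{j=1}^{2p}(s+z_j)=\det(s^2I+sH+K). \tag{1}
$$
This is the characteristic polynomial of $\ddot u+H\dot u+Ku=0$. The undamped frequencies are the singular values $\sigma_1\le\dots\le\sigma_p$ of $B$.

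If $\gamma>0$, the *phase* of $\chi$ is
$$
\Theta(\omega)=\sum_j\arctan\frac{\omega-\eta_j}{\gamma_j}.
$$
Since the eigenvalues are closed under conjugation, $\Theta$ is the continuous argument of $\chi(i\omega)$. It increases strictly from $\Theta(0)=0$ to $\Theta(\infty)=p\pi$.

## 3. Curvature of the Manifold Regularizer

### 3.1 The MR-GAN Objective

Take real points $x_1,\dots,x_m\in\mathbb R^d$, generated points $y_i=G_u(h_i)$, an embedding $\psi:\mathbb R^d\to\mathbb R^k$, and symmetric weights $w_{ij}\ge0$ computed from the real points. The empirical objective of [1], with weight $\lambda>0$, is
$$
\hat F=\frac1m\sum_i\big[\phi(D_v(x_i))+\phi(1-D_v(y_i))\big]
+\frac{\lambda}{m^2}\sum_{i,j}w_{ij}\big\|\psi(y_i)-\psi(x_i)-\psi(y_j)+\psi(x_j)\big\|^2 .
$$
Here $\phi$ is concave, and $\phi(t)=t$ is the Wasserstein loss.

This objective can be used in two ways. With *fixed pairs*, each latent code $h_i$ stays attached to $x_i$. With *fresh pairs*, the codes are drawn i.i.d., independently of the real batch, and the flow is that of $\mathbb E\hat F$. We treat fixed pairs here and fresh pairs in Theorem 6.

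### 3.2 Which Jacobians Occur

Call $(u^*,v^*)$ an *exact equilibrium* if $y_i=x_i$ for all $i$ and $D_{v^*}\equiv1/2$. Such a point is stationary.

**The curvature has low rank.** Let $\mathcal L$ be the graph Laplacian, and let $\Psi$ be the Jacobian of $u\mapsto(\psi(y_i))_i$. At an exact equilibrium,
$$
H=\frac{4\lambda}{m^2}\Psi^T(\mathcal L\otimes I_k)\Psi,\qquad
H'=-\frac{2\phi''(1/2)}m\sum_i\nabla_vD_v(x_i)\nabla_vD_v(x_i)^T .
$$
Thus $\operatorname{rank}H\le k(m-1)$ and $\operatorname{rank}H'\le m$. For the Wasserstein loss, $H'=0$.

**Every positive semidefinite curvature of that rank occurs.** Fix distinct data points, distinct codes, a connected graph, any $\lambda>0$, and any $\psi$ whose Jacobian has rank $k$ at the data. Let $p\le md$, let $H\succeq0$ be a $p\times p$ matrix of rank $r=k(m-1)$, and let $B$ be any $q\times p$ matrix.

The Hessian $N$ of the penalty with respect to $y\in\mathbb R^{md}$, at $y=x$, is positive semidefinite of rank $r$. Reducing both $N$ and $H$ to $\operatorname{diag}(I_r,0)$ by congruence gives an injective $W$ with $W^TNW=H$. Choose $V$ with $-VW/m=B$. Choose a smooth, compactly supported $f:\mathbb R^d\to\mathbb R^q$ whose Jacobians at $x_1,\dots,x_m$ are the $m$ blocks of $V$.

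Now take a generator with $y=x+Wu$ and the discriminator $D_v=\tfrac12+v^Tf$. This Wasserstein MR-GAN has an exact equilibrium at the origin, with blocks $H$, $B$ and $H'=0$. Every integer $r\ge1$ has the form $k(m-1)$, so all the matrices constructed below come from MR-GANs.

## 4. Theoretical Analysis

The proofs are in the supplementary material.

### 4.1 Assumptions

**Assumption 1.** $M=S+A$ is a real $n\times n$ matrix. Its skew-symmetric part satisfies $\|A\|\le L$, where $L>0$. Its symmetric part $S$ has at most $r$ positive eigenvalues.

This allows either player, or both, to be regularized. The eigenvalues of $S$ may be arbitrarily large, and any number of them may be negative.

**Assumption 2.** In addition, $q=p$ and $H'=0$.

Assumption 2 describes a Wasserstein MR-GAN with players of equal size.

### 4.2 Analytical Results

**The Speed Limit.** The trace identity $\sum_j\gamma_j=\operatorname{tr}S$ gives no limit as $\lambda$ grows. Replacing each $\gamma_j$ by an angle gives a bound that does not involve the size of $S$.

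**Theorem 1.** *Under Assumption 1, if $\gamma>0$, then*
$$
\sum_{j=1}^n\arctan\frac{\gamma_j}{L}\le\frac{\pi r}{2}.
$$
*In particular, $\gamma\le L\tan\dfrac{\pi r}{2n}$ whenever $r<n$.*

The theorem also applies to networks with redundant parameters. If $S\succeq0$, then $\ker M=\ker S\cap\ker A$. We may therefore restrict $M$ to the orthogonal complement of its kernel and take $n=\operatorname{rank}M$.

**Attaining the Limit.** When $r$ divides $p$, one can split the game into $r$ equal pieces of rank one. Otherwise such a splitting loses. The next result shows that the loss can always be avoided, even when only the generator is regularized.

**Theorem 2.** *For all $1\le r\le p$ and $L>0$, there are real $p\times p$ matrices $B$ and $H$, with $\|B\|=L$, $H\succeq0$ and $\operatorname{rank}H=r$, such that*
$$
\chi(s)=\Big(s+L\tan\frac{\pi r}{4p}\Big)^{2p}.
$$
*Hence the largest exponent under Assumption 2 is exactly $L\tan\dfrac{\pi r}{4p}$.*

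By Section 3.2, this optimum is attained on every data set of distinct points, for every connected graph, full-rank embedding and $\lambda>0$, provided $r=k(m-1)\le p\le md$.

**Conditioning.** A well-conditioned coupling usually helps a min-max algorithm. Here it hurts, because a few damping directions cannot distinguish many modes of nearly equal frequency.

**Theorem 3.** *Under Assumption 2, let $1\le r<p$, and suppose all singular values of $B$ lie in $[\mu,L]$, where $0\le\mu<L$. Then*
$$
\gamma\le\Gamma:=\min\Big\{L\tan\frac{\pi r}{4p},\ \frac{L-\mu}{2}\tan\frac{\pi r}{2p}\Big\}.
$$
*If $p$ is even and $r\le p/2$, equality is attained for every $\mu$ and $L$, with $H\succeq0$ of rank $r$.*

Letting $\mu\uparrow L$ shows that if $B$ is a multiple of an orthogonal matrix, no penalty with $r<p$ gives exponential stability.

**The Whole Spectrum.** For large models, the sharp constant depends on the distribution of the singular values. Fix $0\le\mu<L$ and a probability measure $\varrho$ on $[\mu,L]$. Define
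$$
I(\varrho)=\max\Big\{\int\frac{L\,d\varrho(\sigma)}{L^2-\sigma^2},\ \int\frac{\mu\,d\varrho(\sigma)}{\sigma^2-\mu^2}\Big\}\in(0,\infty],
$$
omitting the second integral if $\mu=0$.

**Theorem 4.** *Let $p\to\infty$ and $1\le r=o(p)$. Consider games satisfying Assumption 2 whose singular values lie in $[\mu,L]$ and have empirical distribution converging weakly to $\varrho$. Then*
$$
\limsup\frac pr\,\gamma\le\frac{\pi}{4I(\varrho)} .
$$
*If $I(\varrho)<\infty$, there is such a sequence, with $H\succeq0$ of rank $r$, for which $p\gamma/r$ converges to the right side.*

**A Prescribed Coupling.** So far the constructions have chosen $B$. Suppose instead that $B$ is given. Let $\gamma^*(B,r)$ be the supremum of the exponent over all $H$ allowed by Assumption 2, and set
$$
\delta=\min\Big\{2\sigma_1,\ \min_{1\le l\le p-r}(\sigma_{l+r}-\sigma_l)\Big\}.
$$

**Theorem 5.** *As $p/r\to\infty$, uniformly over all $B$ with $\delta>0$,*
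$$
\gamma^*(B,r)\ge(1-o(1))\frac{\pi\delta}{2\log(p/r)},
$$
*and a positive semidefinite $H$ of rank $r$ achieves this bound. If the singular values form an arithmetic progression with $2\sigma_1\ge\sigma_{r+1}-\sigma_1>0$, then*
$$
\gamma^*(B,r)=(1+o(1))\frac{\pi\delta}{2\log(p/r)} .
$$

For singular values evenly spaced in a fixed interval $[\mu,L]$ with $\mu>0$, the best exponent therefore has order $r/(p\log(p/r))$.

**Fresh Pairs.** With independent batches, the penalty becomes a variance. At equilibrium the discriminator must offset its pull, and the curvature that remains has the wrong sign. We assume here that derivatives may be taken under expectations.

**Theorem 6.** *Use fresh pairs, the Wasserstein loss and $D_v=\frac12+v^Tf$. Put*
$$
\beta=\frac{2\lambda}{m^2}\sum_{i\ne j}\mathbb Ew_{ij},\qquad \bar\psi=\mathbb E\psi(x).
$$
*Suppose $G_{u^*}(h)$ has the law of the data. Suppose also that $D_{v^*}-\beta\|\psi-\bar\psi\|^2$ is constant on the ranges of the generators near $u^*$. Then $(u^*,v^*)$ is stationary, and*
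$$
\gamma\le-\frac{2\beta\|C\|_F^2}{p+q},\qquad C=\nabla_u\mathbb E\psi(G_u(h))\big|_{u=u^*}.
$$
*If $B$ has rank $q$, no other discriminator forms a stationary point with $u^*$.*

Under these hypotheses, the equilibrium is exponentially unstable whenever $\beta>0$ and the generator can move the mean of the embedding to first order.

## 5. Examples

### 5.1 The Smallest Nondivisible Case

For $p=3$, $r=2$ and $L=1$, the construction of Theorem 2 gives
$$
B=\frac1{\sqrt3}\begin{pmatrix}1&0&0\\2/\sqrt3&1&0\\-2/3&2/\sqrt3&1\end{pmatrix},\qquad H=B+B^T .
$$
The singular values of $B$ are $1,1,3^{-3/2}$, and $H$ has rank two. The exponent is $1/\sqrt3\approx0.577$. Two independent pieces of rank one reach only $\tan(\pi/8)\approx0.414$.

### 5.2 Image-Sized Data

Consider an idealized generator that moves all $m$ points freely, with $p=q=md$. The best Wasserstein exponent is
$$
L\tan\frac{\pi k(m-1)}{4dm}<L\tan\frac{\pi k}{4d}.
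$$
For the embedding dimension $k=100$ used in [1] and $64\times64$ color images, this is less than $0.0064L$, for every batch size, graph and weight. Curvature of full rank can reach $L$.

### 5.3 Gaussian Couplings

Let $B$ have independent $N(0,1/p)$ entries, a rescaling of the random games in [5]. Almost surely $\|B\|\to2$, and the singular values have limiting density $\sqrt{4-\sigma^2}/\pi$ on $[0,2]$ [14]. For this law, $I=1$.

Applying Theorem 4 with $L\downarrow2$ gives $\gamma\le(\pi/4+o(1))\,r/p$ for $r=o(p)$, even if the regularizer is chosen after seeing $B$. This is half of what Theorem 1 allows. The constant is attained by couplings with the same limiting spectrum. We do not claim that the Gaussian matrix itself attains it.

### 5.4 An Unstable MR-GAN

Let $g(h)$ be bounded and Lipschitz, with mean zero and variance one, and let the data have its law. Take $\psi(x)=x$, $G_u(h)=u_1+u_2g(h)$ and $D_v(x)=\frac12+v_1x+v_2x^2$. With fresh pairs,
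$$
\mathbb E\hat F=\text{const}-v_1u_1+v_2(1-u_1^2-u_2^2)+\beta u_2^2 .
$$
The only stationary points are $u=(0,\pm1)$, $v=(0,\beta)$. At both, the linearized flow gives
$$\ddot u_1-2\beta\dot u_1+u_1=0 .$$
This oscillation is neutral without the regularizer and grows for every $\beta>0$. For small $\beta$, the discriminators near equilibrium take values in $[0,1]$ on all relevant inputs, as [1] requires.

## 6. Conclusion

The rank of a regularizer's curvature limits the stability it can provide, however strong the regularizer is. For MR-GAN the best exponent is $L\tan(\pi r/4p)$ with $r=k(m-1)$. A narrow or evenly spaced spectrum lowers it further. Our results are local and concern asymptotic exponents, so they do not control the transients of the extremal games. It remains open to find a formula for $\gamma^*(B,r)$ for an arbitrary fixed $B$, and to determine the optimum in the remaining cases of Theorem 3.

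## References

[1] Q. Li, B. Kailkhura, R. Anirudh, Y. Zhou, Y. Liang, P. K. Varshney. MR-GAN: Manifold regularized generative adversarial networks. arXiv:1811.10427, 2018.

[2] V. Nagarajan, J. Z. Kolter. Gradient descent GAN optimization is locally stable. *NeurIPS*, 2017.

[3] L. Mescheder, A. Geiger, S. Nowozin. Which training methods for GANs do actually converge? *ICML*, 2018.

[4] E. Becker, P. Pandit, S. Rangan, A. K. Fletcher. Local convergence of gradient descent-ascent for training generative adversarial networks. arXiv:2305.08277, 2023.

[5] G. Wang, L. Chizat. Local convergence of gradient methods for min-max games: Partial curvature generically suffices. *NeurIPS*, 2023.

[6] P. Freitas, P. Lancaster. On the optimal value of the spectral abscissa for a system of linear oscillators. *SIAM J. Matrix Anal. Appl.* 21, 1999.

[7] K. Veselić. On linear vibrational systems with one dimensional damping. *Applicable Analysis* 29, 1988.

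[8] A. Guillin, P. Monmarché. Optimal linear drift for the speed of convergence of an hypoelliptic diffusion. *Electron. Commun. Probab.* 21, 2016.

[9] E. Trélat, E. Zuazua. Optimal actuator design across ranks and control horizons. arXiv:2609.37081, 2026.

[10] D. Wang, W. Chen, S. Z. Khong, L. Qiu. On the phases of a complex matrix. *Linear Algebra Appl.* 593, 2020.

[11] I. C. Gohberg, M. G. Krein. *Theory and Applications of Volterra Operators in Hilbert Space*. AMS, 1970.

[12] P. G. Casazza, M. Fickus, D. G. Mixon, Y. Wang, Z. Zhou. Constructing tight fusion frames. *Appl. Comput. Harmon. Anal.* 30, 2011.

[13] H. K. Khalil. *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[14] Z. Bai, J. W. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer, 2010.

# Supplementary Material

The upper bounds in Theorems 1–5 are trivial when $\gamma\le0$, so we assume $\gamma>0$ when proving them.

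## A. Proof of Theorem 1

**Lemma 1.** *Let $P\succ0$ and $S$ be Hermitian, and let $\tau_l$ be the eigenvalues of $T=P^{-1/2}SP^{-1/2}$. The eigenvalues of $P+iS$ have positive real part, and their principal arguments sum to $\sum_l\arctan\tau_l$.*

*Proof.* For $t\in[0,1]$ and $\xi\ne0$, we have $\operatorname{Re}\xi^*(P+itS)\xi>0$. So the eigenvalues of $P+itS$ stay in the right half-plane, and the sum of their arguments is continuous in $t$. Since
$$\det(P+itS)=\det P\prod_l(1+it\tau_l),$$
this sum equals $\sum_l\arctan(t\tau_l)$ modulo $2\pi$. Both vanish at $t=0$, so they are equal. ∎

Fix $\omega>L$ and take $P=\omega I+iA\succ0$. Then $P+iS=\omega I+iM$ has eigenvalues $\omega-\eta_j+i\gamma_j$. Lemma 1 gives $\eta_j<\omega$. As $\omega>L$ is arbitrary and the spectrum is closed under conjugation, $|\eta_j|\le L$.

By Sylvester's law of inertia, at most $r$ of the $\tau_l$ are positive. Therefore
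$$
\sum_j\arctan\frac{\gamma_j}{\omega-\eta_j}=\sum_l\arctan\tau_l\le\frac{\pi r}2 . \tag{2}
$$
The left side is unchanged if every $\eta_j$ is replaced by $-\eta_j$. Average the two expressions and use the convexity of $t\mapsto\arctan(\gamma_j/t)$ on $t>0$. This gives $\sum_j\arctan(\gamma_j/\omega)\le\pi r/2$. Let $\omega\downarrow L$. ∎

## B. Proof of Theorem 2

By scaling, take $L=1$. If $r=p$, use $B=I$ and $H=2I$. By taking direct sums, we may otherwise assume $r<p$ and $\gcd(r,p)=1$. Put
$$
\alpha=\frac{\pi r}{2p}\in(0,\pi/2),\qquad \gamma=\tan\frac\alpha2,\qquad\text{so that}\quad 1-\gamma^2=2\gamma\cot\alpha .
$$
We construct a lower triangular $B$, with diagonal entries $\gamma$, such that $\|B\|\le1$ and $u^TBu$ is a sum of $r$ squares. The following lemma supplies one row.

**Lemma 2.** *Let $\theta\in(0,\pi/2)$. If $\theta+\alpha\le\pi/2$, put $\theta'=\theta+\alpha$. Otherwise put $\theta'=\theta+\alpha-\pi/2$. There are a real number $c$ and real linear forms $t',e$ in two variables $(a,t)$, with $e=0$ in the first case, such that $b=\gamma(a+2ct)$ satisfies*
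$$
\frac{ab}{\gamma}+t^2=t'^2+e^2,\qquad
\frac{a^2-b^2}{2\gamma}+t^2\cot\theta\ \ge\ t'^2\cot\theta' . \tag{3}
$$

*Proof.* The two left sides are the quadratic forms
$$
Q_1=a^2+2c\,at+t^2,\qquad Q_2=a^2\cot\alpha-2\gamma c\,at+(\cot\theta-2\gamma c^2)t^2 .
$$
Using $2\gamma\cot\alpha+\gamma^2=1$, their matrices satisfy
$$
\det(Q_2-\kappa Q_1)=(\cot\alpha-\kappa)(\cot\theta-\kappa)-c^2(1+\kappa^2). \tag{4}
$$

In the first case, take $c=1$ and $t'=a+t$, so that $Q_1=t'^2$. By the addition formula, (4) vanishes at $\kappa=\cot(\theta+\alpha)$. The coefficient of $a^2$ in $Q_2-\kappa Q_1$ is $\cot\alpha-\kappa>0$. Hence this form is positive semidefinite, as required.

In the second case, take $c=\sqrt{\cot\alpha\cot\theta}$. Then $c<1$, so $Q_1$ is positive definite. The roots of (4) are $0$ and
$$
\frac{\cot\alpha+\cot\theta}{1-\cot\alpha\cot\theta}=-\tan(\theta+\alpha)=\cot\theta' .
$$
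Simultaneous diagonalization gives $Q_1=t'^2+e^2$ and $Q_2=t'^2\cot\theta'$. ∎

Let $\theta_j\in(0,\pi/2]$ be congruent to $j\alpha$ modulo $\pi/2$. By coprimality, $\theta_j<\pi/2$ for $j<p$, while $\theta_p=\pi/2$. Since $p\alpha=r\pi/2$, the second case of Lemma 2 occurs in exactly $r-1$ of the steps from $\theta_{j-1}$ to $\theta_j$.

Define linear forms on $\mathbb R^p$ as follows. Start with $t_1=u_1$ and $b_1=\gamma u_1$. These satisfy
$$
\frac{u_1b_1}{\gamma}=t_1^2,\qquad \frac{u_1^2-b_1^2}{2\gamma}=t_1^2\cot\theta_1 .
$$
For $j\ge2$, apply Lemma 2 with $\theta=\theta_{j-1}$ and $(a,t)=(u_j,t_{j-1})$. Call the resulting forms $b_j,t_j,e_j$.

Set $Bu=(b_1,\dots,b_p)$. Since $t_{j-1}$ depends only on $u_1,\dots,u_{j-1}$, the matrix $B$ is lower triangular with diagonal $\gamma$. Summing the relations (3) gives
$$
\frac{u^TBu}{\gamma}=t_p^2+\sum_{j\ge2}e_j^2,\qquad
\frac{\|u\|^2-\|Bu\|^2}{2\gamma}\ge t_p^2\cot\frac\pi2=0 .
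$$
Thus $H=B+B^T$ is positive semidefinite of rank at most $r$, and $\|B\|\le1$. By (1),
$$
\chi(s)=\det\big((sI+B^T)(sI+B)\big)=(s+\gamma)^{2p}.
$$
Theorem 1 now forces $\operatorname{rank}H=r$ and $\|B\|=1$. ∎

## C. Proof of Theorem 3

**Two phase constraints.** We first show that
$$
p\pi-\Theta(\omega)\le\frac{\pi r}2\quad(\omega>\sigma_p),\qquad\qquad
\Theta(\omega)\le\frac{\pi r}2\quad(0\le\omega<\sigma_1). \tag{5}
$$
The first inequality is (2). For the second, write
$$
\chi(i\omega)=\det(K-\omega^2I)\prod_l\big(1+i\kappa_l(\omega)\big),
$$
where the $\kappa_l(\omega)$ are the eigenvalues of $\omega(K-\omega^2I)^{-1/2}H(K-\omega^2I)^{-1/2}$. Continuity from $\omega=0$ gives $\Theta(\omega)=\sum_l\arctan\kappa_l(\omega)$. At most $r$ terms are positive, which proves (5).

Next, let $z$ be a nonreal eigenvalue of $M$, and let $\xi$ be a unit null vector of $z^2I-zH+K$. Then $z$ and $\bar z$ are the roots of the real polynomial $s^2-s\,\xi^*H\xi+\xi^*K\xi$. Consequently,
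$$
\sigma_1\le|z|\le\sigma_p . \tag{6}
$$
With $g=\operatorname{Re}z$, this pair contributes $\arg(|z|^2-\omega^2+2ig\omega)\in[0,\pi)$ to $\Theta(\omega)$ for $\omega\ge0$.

**The upper bound.** The first term in $\Gamma$ comes from Theorem 1, and it is the smaller term when $\mu=0$. Let $\mu>0$. By enlarging the interval slightly and passing to the limit, we may assume $\mu<\sigma_1\le\sigma_p<L$.

Put $\vartheta(g)=\arctan\frac{2g}{L-\mu}$. We claim that
$$
L\big(p\pi-\Theta(L)\big)+\mu\,\Theta(\mu)\ \ge\ \frac{L+\mu}2\sum_{j=1}^{2p}\vartheta(\gamma_j). \tag{7}
$$
We check this for each nonreal pair and each real eigenvalue, assigning $\pi/2$ of the term $p\pi$ to each eigenvalue.

By (6), a nonreal pair contributes $La+\mu b$ to the left side, where $a,b\in(0,\pi/2)$ and
$$
\cot a=\frac{L^2-|z|^2}{2gL},\qquad \cot b=\frac{|z|^2-\mu^2}{2g\mu}.
$$
Thus $L\cot a+\mu\cot b=(L+\mu)\cot\vartheta(g)$. The cotangent is convex and decreasing on $(0,\pi/2)$, so $La+\mu b\ge(L+\mu)\vartheta(g)$.

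For a real eigenvalue $g>0$, the difference between its contributions to the two sides is
$$
\Delta(g)=L\arctan\frac gL+\mu\arctan\frac\mu g-\frac{L+\mu}2\,\vartheta(g).
$$
Differentiation gives
$$
\Delta'(g)=\frac{(L^2-\mu^2)(3g^2+L\mu)(g^2-L\mu)}{(L^2+g^2)(\mu^2+g^2)\big((L-\mu)^2+4g^2\big)} .
$$
So $\Delta$ is smallest at $g=\sqrt{L\mu}$. There $\vartheta(g)=2\arctan\sqrt{\mu/L}$ and $\Delta(g)=0$. This proves (7).

Combining (5) and (7) gives $2p\,\vartheta(\gamma)\le\pi r$, which is the second bound.

**Attainment.** The two terms in $\Gamma$ agree at $\mu_0=L\tan^2(\pi r/4p)$. An example for $\mu_0$ also serves for every smaller $\mu$, so assume $\mu\ge\mu_0$. With $\nu=\sqrt{L\mu}$, we then have
$$
2\Gamma=(L-\mu)\tan\frac{\pi r}{2p},\qquad \Gamma\le L\tan\frac{\pi r}{4p}\le\nu .
$$
Take $(B_0,H_0)$ from Theorem 2 with size $p/2$, rank $r$ and norm $L-\mu$. Its characteristic polynomial is $(s+2\Gamma)^p$. Let $R=(B_0^TB_0)^{1/2}$, and set
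$$
B=\begin{pmatrix}R&\nu I\\\nu I&0\end{pmatrix},\qquad H=\begin{pmatrix}H_0&0\\0&0\end{pmatrix}.
$$
Each eigenvalue $c\in[0,L-\mu]$ of $R$ gives two singular values $\sqrt{c^2/4+\nu^2}\pm c/2$ of $B$. Both lie in $[\mu,L]$.

With $\zeta=s+\nu^2/s$, a Schur complement in (1) gives
$$
\chi(s)=s^p\det(\zeta^2I+\zeta H_0+R^2)=(s^2+2\Gamma s+\nu^2)^p .
$$
Since $\Gamma\le\nu$, every root has real part $-\Gamma$. ∎

## D. Proof of Theorem 4

We need a comparison between the damped and undamped spectra, and Veselić's realization theorem.

**Lemma 3.** *Under Assumption 2, let $\gamma>0$ and $\omega>L$, and put $Z(\omega)=\sum_{l=1}^p\frac{2\omega}{\omega^2-\sigma_l^2}$. Then*
$$
\gamma\Big(Z(\omega)-\frac{\pi r}{\omega-L}\Big)\le\frac{\pi r}2 \tag{8}
$$
*and*
$$
\Big|\sum_{j=1}^{2p}\frac1{\omega-\eta_j}-Z(\omega)\Big|\le\frac{3\pi r}{2(\omega-L)} . \tag{9}
$$

*Proof.* Use $P$, $T$ and $\tau_l$ from Appendix A, and write $d_j=\omega-\eta_j\ge\omega-L$. The sum $\sum_l\arctan\tau_l$ in (2) is positive, and its positive terms total at most $\pi r/2$. Hence $\sum_l\arctan|\tau_l|\le\pi r$. The trace norm of $(I+iT)^{-1}-I$ is therefore
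$$
\sum_l\frac{|\tau_l|}{\sqrt{1+\tau_l^2}}\le\pi r .
$$
Now $(P+iS)^{-1}=P^{-1/2}(I+iT)^{-1}P^{-1/2}$, $\operatorname{tr}P^{-1}=Z(\omega)$ and $\|P^{-1}\|\le1/(\omega-L)$. It follows that
$$
\Big|\sum_j\frac1{d_j+i\gamma_j}-Z(\omega)\Big|\le\frac{\pi r}{\omega-L}. \tag{10}
$$
The inequalities $\arctan t\ge t/\sqrt{1+t^2}\ge t/(1+t^2)$ for $t\ge0$ give
$$
\gamma\operatorname{Re}\frac1{d_j+i\gamma_j}\le\arctan\frac{\gamma_j}{d_j},\qquad
\Big|\frac1{d_j+i\gamma_j}-\frac1{d_j}\Big|\le\frac1{\omega-L}\arctan\frac{\gamma_j}{d_j}.
$$
Sum over $j$ and apply (2) and (10). The first inequality yields (8), and the second yields (9). ∎

A probability measure on $[-L,L]$ is determined by its Stieltjes transform on $(L,\infty)$. By compactness, (9) has the following consequence.

$(\ast)$ *For a sequence of stable games with $r=o(p)$, the empirical distribution of the $\sigma_l$ converges to $\varrho$ if and only if that of the $|\eta_j|$ does.*

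**Lemma 4 (Veselić [7]).** *Let $\chi$ be a monic real polynomial of degree $2n$ with all roots in the open left half-plane, and let $\Theta$ be its phase. Define $\sigma_l$ by $\Theta(\sigma_l)=(l-\frac12)\pi$ for $1\le l\le n$. Then, for some nonzero $c\in\mathbb R^n$,*
$$\chi(s)=\det\big(s^2I+s\,cc^T+\operatorname{diag}(\sigma_l^2)\big).$$

*Proof.* Write $\chi(s)=E(s^2)+sO(s^2)$. Each $\chi(i\sigma_l)$ is purely imaginary, so $E(t)=\prod_l(t+\sigma_l^2)$. Both $O(-\sigma_l^2)$ and $E'(-\sigma_l^2)$ have sign $(-1)^{l-1}$. Hence
$$\frac{O(t)}{E(t)}=\sum_l\frac{c_l^2}{t+\sigma_l^2}$$
with nonzero real $c_l$. The matrix determinant lemma finishes the proof. ∎

**The upper bound.** For fixed $\omega>L$, inequality (8) and $r=o(p)$ give
$$
\limsup\frac pr\,\gamma\le\frac\pi4\Big(\int\frac{\omega\,d\varrho}{\omega^2-\sigma^2}\Big)^{-1}.
$$
Let $\omega\downarrow L$ and use Fatou's lemma. This gives the bound involving the first integral in $I(\varrho)$.

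Now let $\mu>0$ and fix $0<\omega<\mu$. By Theorem 1, for each $\varepsilon>0$ only $o(p)$ of the $\gamma_j$ exceed $\varepsilon$. In particular, $\gamma\to0$. Together with $(\ast)$, this shows that the $|z_j|$ have limiting distribution $\varrho$, and that only $o(p)$ of the $z_j$ are real.

Real eigenvalues contribute positively to $\Theta(\omega)$. Discarding them and using (5) and (6), we get
$$
\frac{\pi r}2\ \ge\sum_{j:\,\eta_j>0}\arctan\frac{2\gamma\omega}{|z_j|^2-\omega^2}
=(1+o(1))\,2\gamma p\int\frac{\omega\,d\varrho}{\sigma^2-\omega^2}.
$$
Let $\omega\uparrow\mu$ and use Fatou's lemma again.

**Attainment.** Write $I=I(\varrho)<\infty$ and $N=\lceil p/r\rceil$. Define $\gamma\in(0,L)$ by
$$
\frac{\gamma L^2}{L^2-\gamma^2}=\frac{\pi}{4IN}.
$$
Then $p\gamma/r\to\pi/(4I)$. Split $p$ into $r$ block sizes, each equal to $\lfloor p/r\rfloor$ or $N$.

For a block of size $n$, cut $\varrho$ into $n$ consecutive quantile slices of equal mass. Let $a_j$ be the mean of $\sigma^2$ on the $j$th slice, and put
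$$
b_j=\max(a_j,\gamma^2),\qquad \chi(s)=\prod_{j=1}^n(s^2+2\gamma s+b_j).
$$
Every root has real part $-\gamma$. Since $I<\infty$, we have $a_j<L^2$. Jensen's inequality gives
$$
n\pi-\Theta(L)\le\sum_j\frac{2\gamma L}{L^2-b_j}
\le\frac{2\gamma L^2}{L^2-\gamma^2}\sum_j\frac{L}{L^2-a_j}
\le\frac{2\gamma L^2}{L^2-\gamma^2}\,nI\le\frac\pi2 .
$$
If $\mu>0$, then $b_j=a_j>\mu^2$ for large $p$, and similarly
$$
\Theta(\mu)\le\sum_j\frac{2\gamma\mu}{a_j-\mu^2}\le2\gamma nI\le\frac\pi2 .
$$
Lemma 4 therefore realizes $\chi$ with damping of rank one and all frequencies in $[\mu,L]$.

Take the direct sum of the $r$ blocks. Its exponent is $\gamma$. The numbers $|\eta_j|=\sqrt{b_j-\gamma^2}$ have limiting distribution $\varrho$, because the block sizes tend to infinity and $\gamma\to0$. By $(\ast)$, so do its singular values. ∎

## E. Proof of Theorem 5

**The lower bound.** Work in a basis in which $K$ is diagonal, and split the indices into their $r$ residue classes modulo $r$. It suffices to damp each class with a matrix of rank one.

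A class has $n\le N=\lceil p/r\rceil$ singular values. List them and their negatives as $\omega_1<\dots<\omega_{2n}$. Consecutive gaps are at least $\delta$. Fix $\varepsilon\in(0,1)$ and put
$$
\gamma=(1-\varepsilon)\frac{\pi\delta}{2\log N},\qquad R=\tan\frac{(1-\varepsilon/2)\pi}{2}.
$$
Then $\gamma R/\delta\to0$ as $N\to\infty$.

Let $\mathcal K$ be the compact convex set of $t\in[-R,R]^{2n}$ with $t_{2n+1-l}=-t_l$ for all $l$. For $t\in\mathcal K$, define
$$
\eta_j=\omega_j-\gamma t_j,\qquad \Phi_l(t)=\sum_{j\ne l}\arctan\frac{\gamma}{\omega_l-\eta_j}.
$$
For $j\ne l$ and large $N$, the denominator has the sign of $l-j$ and modulus at least $|l-j|(\delta-\gamma R)$. The terms with $j<l$ and those with $j>l$ have opposite signs. Hence, for $N$ large in terms of $\varepsilon$ alone,
$$
|\Phi_l(t)|\le\frac{\gamma\,(1+\log 2N)}{\delta-\gamma R}\le\frac{(1-\varepsilon/2)\pi}2 .
$$
Also $\Phi_{2n+1-l}=-\Phi_l$. So $t\mapsto(\tan\Phi_l(t))_l$ maps $\mathcal K$ continuously into itself. Brouwer's theorem gives a point with $\arctan t_l=\Phi_l(t)$ for all $l$.

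At this point, $\chi(s)=\prod_j(s+\gamma-i\eta_j)$ is a real polynomial. Its phase satisfies
$$
\Theta(\omega_l)=\arctan t_l+\frac\pi2\sum_{j\ne l}\operatorname{sgn}(l-j)-\Phi_l(t)=\Big(l-n-\frac12\Big)\pi .
$$
The frequencies in Lemma 4 are therefore exactly the prescribed $\omega_{n+1},\dots,\omega_{2n}$. The lemma supplies damping of rank one with exponent $\gamma$. Take the direct sum over the classes, and let $\varepsilon\downarrow0$ after $N\to\infty$.

**The upper bound.** For the stated progressions, the common difference is $\delta/r$. Apply (8) with $L=\sigma_p$ and $\omega=L+\delta$. We have
$$
Z(\omega)\ge\sum_{l=1}^p\frac1{\omega-\sigma_l}=\frac r\delta\sum_{l=0}^{p-1}\frac1{r+l}\ge\frac r\delta\log\frac pr .
$$
Whenever $\log(p/r)>\pi$, it follows that
$$
\gamma^*(B,r)\le\frac{\pi\delta}{2\big(\log(p/r)-\pi\big)} . \qquad ∎
$$

## F. Proof of Theorem 6

For $i\ne j$, the vector $\psi(y_i)-\psi(y_j)$ has mean zero and is independent of the real batch. Its expected squared norm is $2\operatorname{Var}\psi(G_u(h))$, where $\operatorname{Var}$ denotes the trace of the covariance. The cross terms in the penalty vanish, so
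$$
F(u,v):=\mathbb E\hat F=\text{const}+\mathbb ED_v(x)-\mathbb ED_v(G_u(h))+\beta\operatorname{Var}\psi(G_u(h)).
$$
This is affine in $v$, so $H'=0$. The two laws agree at $u^*$, so $\nabla_vF(u^*,v)=0$.

Next, use the identity
$$
\operatorname{Var}\psi(G_u(h))=\mathbb E\|\psi(G_u(h))-\bar\psi\|^2-\|\mathbb E\psi(G_u(h))-\bar\psi\|^2 .
$$
By the hypothesis on $D_{v^*}$, for $u$ near $u^*$ we obtain
$$
F(u,v^*)=\text{const}-\beta\,\|\mathbb E\psi(G_u(h))-\bar\psi\|^2 .
$$
Thus $\nabla_uF(u^*,v^*)=0$ and $H=-2\beta C^TC$. Therefore
$$(p+q)\gamma\le\operatorname{tr}M=-2\beta\|C\|_F^2 .$$

Finally, $\nabla_uF(u^*,v)=B^T(v-v^*)$. If $B$ has rank $q$, this vanishes only at $v=v^*$. ∎
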